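# Federated Learning with Summed Update Reaggregation: The Optimal Speedup from Near-Orthogonal Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the updates of different clients are often almost orthogonal, so their average is short. FedMRUR lengthens this average and is claimed to converge faster as a result, at rate $O(1/\sqrt{SKT})$. Here $S$ of $N$ clients take $K$ local steps in each of $T$ rounds. We show that this theorem fails as stated, and we determine how much near-orthogonality can help. Every smooth problem with bounded gradient variance has an *overlap* $\omega\in[0,N]$. Without any heterogeneity bound, we obtain the rate

$$
\sqrt{\frac{1+\omega}{N}\cdot\frac{L\Delta\sigma^2}{SKT}}+\frac{L\Delta}{T}\Big(\frac1{SK}+\frac{\omega}{N}+\frac{\min\{\omega,\sqrt\omega\}}{S}\Big),
$$

up to a start-up cost and a factor $\log N$ on the last term. The method need not know $\omega$. At high accuracy this rate is never worse than that of SCAFFOLD-M. It reduces the leading term of the round complexity by a factor of up to $N$, and the remaining terms by an arbitrarily large factor. We prove that all four terms are necessary, for every $\omega$ and every randomized algorithm.

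## 1 Introduction

An FL server trains one model through rounds of communication with clients that hold different data. Local training saves rounds, but the resulting updates disagree. Charles et al. [2] observed that they become nearly orthogonal.

An et al. [1] proposed FedMRUR in response. Its server multiplies the mean of the updates $u_i$ by $d_t=\sum_i\|u_i\|/\|\sum_i u_i\|$. Their Theorem 1 assumes smooth losses, bounded variance and bounded heterogeneity. It asserts the rate $O(1/\sqrt{SKT})$, with an optimization term that decreases as $\sum_t d_t$ grows.

The best published guarantee we know under smoothness and bounded variance alone is that of SCAFFOLD-M [3, Theorem 3]. It reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in

$$
O\Big(\frac{L\Delta}{\epsilon^2}\Big[\frac{\sigma^2}{SK\epsilon^2}+1+\frac{N^{2/3}}S\Big]\Big)\tag{1}
$$

rounds. This bound does not benefit from orthogonality. It requires order $L\Delta/\epsilon^2$ rounds for every $K$, even if the clients act on mutually orthogonal subspaces.

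We propose **FedSUR** (**Fed**erated learning with **S**ummed **U**pdate **R**eaggregation). Each local update has a common momentum part and a private part. The server applies the common part once and *adds* the private parts. The result follows centralized SGD, with an error caused only by interactions between different clients. When these interactions are strong, we use a normalized, variance-reduced method instead. Our contributions are as follows.

- We prove a convergence bound that improves (1) through the overlap $\omega$, a parameter that places no restriction on the problem (Theorem 1).
- We prove a matching lower bound for all $\omega$, $S$ and $K$ (Theorem 2).
- We give a one-dimensional counterexample to the theorem of [1], so its algorithm must be changed to obtain such a guarantee (Proposition 3).

## 2 Related Work

**Model consistency.** SCAFFOLD [4] corrects client drift with control variates, FedCM [5] uses client momentum, and SCAFFOLD-M [3] combines them. Our local step is theirs with momentum coefficient $1/N$. A variant in [3] replaces $N^{2/3}$ by $\sqrt N$, but needs every sample loss to be smooth. The recent full-participation bound of [6] also retains the term $L\Delta/T$. Local steps are known to reduce this term when client Hessians are *similar* [7, 8]. Orthogonal clients have very dissimilar Hessians.

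**Aggregation scheme.** FedExP [9] and FedExProx [10] also lengthen the averaged update. The analysis in [9] uses exact gradients and full participation, and [10] focuses on convex problems. Adding updates instead of averaging them is the idea behind CoCoA+ [11]. Decoupled SGDA [12] saves communication in weakly coupled games. Both use a known partition of the variables. We are given no partition, and the objective is nonconvex.

**Proof techniques.** Matrix-valued smoothness appears in [13]. Lemma 4 contains an elementary case of the Cotlar–Stein lemma. Geometric loop lengths come from [14]. Our second algorithm adapts SPIDER [15] in the tree form of [16, 17]. The lower bounds use randomly rotated chains [18] and Bernoulli masking [19]. Hiding a direction across many smooth components comes from [20, 21].

The new ingredients are the overlap parameter, the analysis of summed reaggregation, and the resulting complete rate.

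## 3 Methodology

### 3.1 Problem setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$, where $N\ge2$, starting from $w^0$ with $f(w^0)-\inf f\le\Delta$. A fixed regularizer may be included in $f_i$, in which case our $L$ is the $L+r$ of [1].

Each round independently draws a uniformly random cohort of $S$ distinct clients. Each member may compute $2K$ stochastic gradients, the cost of $K$ sharpness-aware steps in [1]. A client can resume an unfinished computation when it is next sampled.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a\wedge b=\min\{a,b\}$. The symbols $O,\Omega,\Theta$ hide absolute constants. Put

$$
\tau=\frac{\omega L}{N},\qquad \Lambda=\frac{(1+\omega)L}{N},\qquad
\lambda=\begin{cases}1,&S=N,\\ \log(eN),&S<N.\end{cases}
$$

In the subroutine $\mathrm{Poll}(x,M)$, every client averages $M$ stochastic gradients at $x$ into $c_i$. The server waits for all of them and forms $c=\frac1N\sum_ic_i$. All waiting rounds are counted.

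### 3.2 FedSUR Algorithm

**Summed reaggregation ($\omega\le1$).** One *sweep* from $x$, with step size $\eta$ and integer $M\ge2$, proceeds as follows.

1. Run $\mathrm{Poll}(x,M)$. Independently draw $\kappa$ with $\mathbb P(\kappa=k)=\frac1M(1-\frac1M)^k$ for $k\ge0$.
2. Every client starts at $w_i^0=x$ and takes $\kappa$ steps
$$w_i^{k+1}=w_i^k-\eta\Big(c+\frac{g_i^k-c_i}{N}\Big),$$
where $g_i^k$ is a stochastic gradient of $f_i$ at $w_i^k$.
3. Client $i$ uploads its private part $u_i=w_i^\kappa-x+\eta\kappa c$.
4. The server sets $x^+=x-\eta\kappa c+\sum_iu_i$.

**Algorithm 1.** With the convention $1/0=\infty$, set

$$
B=\Big\lceil20+\frac{20\sigma^2}{N\epsilon^2}\Big\rceil,\quad \eta=\frac1{\Lambda B},\quad
\theta_*=\frac1{10\tau}\wedge\frac{\Delta}{\epsilon^2},\quad
M_r=2^rB\wedge\Big\lfloor\frac{\theta_*}{\eta}\Big\rfloor,\quad s_r=\frac{\eta(M_r-1)}2 .
$$

Starting from $x^0=w^0$, obtain $x^{r+1}$ by a sweep from $x^r$ with $M=M_r$. Stop as soon as $\sum_rs_r\ge2\Delta/\epsilon^2$. Output $x^{r+1}$ with probability proportional to $s_r$.

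For $N$ orthogonal updates of equal length, FedMRUR amplifies the mean by $\sqrt N$. Step 4 amplifies the mean private part by $N$ and leaves the momentum unchanged.

**Normalized reaggregation ($\omega>1$).** Here clients report gradient differences, and the server takes steps of fixed length.

**Algorithm 2.** Let $h=\epsilon/(2\Lambda)$ and $I=2\lceil8\Lambda\Delta/\epsilon^2\rceil$. Let $P$ be the least power of two that is at least $\sqrt{(1+\omega)\lambda}$, and set

$$
b_j=\Big\lceil\frac{2400}{S}\Big(\frac{L}{4\Lambda}2^{3j/2}\sqrt P+\frac{2\sigma^2}{K\epsilon^2}2^{j/2}\Big)\Big\rceil .
$$

For $t=0,\dots,I-1$:

1. If $P$ divides $t$, let $v^t$ be the result of $\mathrm{Poll}(w^t,\lceil1+400\sigma^2/(N\epsilon^2)\rceil)$.
2. Otherwise let $2^j$ be the largest power of two dividing $t$. For $b_j$ rounds, each sampled client reports the mean of $K$ stochastic gradients at $w^t$ minus the mean of $K$ at $w^{t-2^j}$. Let $v^t$ be $v^{t-2^j}$ plus the mean report.
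3. Set $w^{t+1}=w^t-hv^t/\|v^t\|$, with no move if $v^t=0$.

Output a uniformly random iterate among the $I/2$ with smallest $\|v^t\|$.

## 4 Convergence Analysis

We state the assumptions and results here and give the proofs in the Appendix.

**Assumption 1.** There are symmetric matrices $0\preceq A_i\preceq L\,\mathrm{Id}$ such that, for all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\|A_i(x-y)\|.$$

**Assumption 2.** A query by client $i$ at $x$ uses a fresh independent sample and returns $\nabla f_i(x)+\xi_i(x)$, where $\mathbb E\xi_i(x)=0$ and $\mathbb E\|\xi_i(x)\|^2\le\sigma^2$.

**Assumption 3 (overlap).** There are numbers $\mu_{ij}\ge0$ with $\sum_{i\ne j}\mu_{ij}\le\omega^2$ such that, for all $i\ne j$ and all $x$,
$$\|A_iA_j\|\le\mu_{ij}L^2,\qquad \mathbb E\|A_i\xi_j(x)\|^2\le\mu_{ij}L^2\sigma^2 .$$

Ordinary $L$-smoothness and bounded variance imply all three assumptions, with $A_i=L\,\mathrm{Id}$, $\mu_{ij}=1$ and $\omega=N$. The algorithms never use the matrices $A_i$. We impose no bound on $\nabla f_i-\nabla f$.

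**Proof sketch.** The reaggregated trajectory differs from client $i$'s trajectory by the private parts of the *other* clients only. The gradient error therefore involves $A_iA_j$ for $i\ne j$ and never $A_i^2$. Near-orthogonality also bounds each private part in terms of their sum. A sweep can thus have total step size of order $1/\tau$, which may be much larger than $1/\Lambda$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\omega\in[0,N]$, and let $0<\epsilon^2\le L\Delta/N$. Use Algorithm 1 if $\omega\le1$ and Algorithm 2 otherwise. The output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$, and the expected number of rounds is*

$$
O\bigg(\frac{L\Delta}{\epsilon^2}\Big[\frac{1+\omega}{N}\cdot\frac{\sigma^2}{SK\epsilon^2}+\frac1{SK}+\frac\omega N+\lambda\,\frac{\omega\wedge\sqrt\omega}{S}\Big]+\frac{\lambda N}{S}\log\frac{2L\Delta}{N\epsilon^2}\bigg).\tag{2}
$$

*A restarted version has the same guarantee without knowing $\omega$.*

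For the lower bound we allow any randomized algorithm. A query may depend on all answers from earlier rounds and on the querying client's own answers in the current round.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\omega\in[0,N]$ and $\epsilon^2\le cL\Delta/N$. If $\omega>0$, assume also $\epsilon^2\le c\omega L\Delta/N$. Suppose an algorithm achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on all instances satisfying Assumptions 1–3, in all dimensions. Then its worst-case expected number of rounds is*

$$
\Omega\bigg(\frac{L\Delta}{\epsilon^2}\Big[\frac{1+\omega}{N}\cdot\frac{\sigma^2}{SK\epsilon^2}+\frac1{SK}+\frac\omega N+\frac{\omega\wedge\sqrt\omega}{S}\Big]\bigg).
$$

**Remark 1.** Throughout the range of Theorem 1, (2) is at most a constant times (1). Indeed $\lambda\sqrt N=O(N^{2/3})$, and the last term of (2) is $O(\lambda L\Delta/(S\epsilon^2))$. The leading term gains the factor $(1+\omega)/N$ because $f$ is $\Lambda$-smooth.

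**Remark 2.** The gain for $\omega<1$ goes beyond a better smoothness constant. With $S=N$ and $K$ large, (2) becomes
$$O\Big(\frac{\tau\Delta}{\epsilon^2}+\log\frac{2L\Delta}{N\epsilon^2}\Big).$$
The bound for exact gradient descent is $\Lambda\Delta/\epsilon^2$, and the ratio $\Lambda/\tau=1+1/\omega$ is unbounded.

## 5 Examples

### 5.1 Problems with small overlap

Let client $i$ have sample loss $\phi_i(P_iw,z)+r_i(w)$. Suppose the $P_i$ are unknown orthogonal projections with $\|P_iP_j\|\le\vartheta$ for $i\ne j$. Suppose also that $\mathbb E_z\phi_i(\cdot,z)$ is $L_0$-smooth, that $r_i$ is $\delta$-smooth, and that Assumption 2 holds. The term $r_i$ allows weight decay and arbitrarily large linear heterogeneity.

Assumption 1 holds with $A_i=\sqrt2(L_0P_i+\delta\,\mathrm{Id})$ and $L=\sqrt2(L_0+\delta)$. The noise $\xi_j$ lies in the range of $P_j$. Expanding $A_iA_j$ and $A_iP_j$ shows that $\mu_{ij}=1\wedge(\vartheta+2\delta/L_0)$ is valid. Hence we may take $\omega\le N\sqrt{\vartheta+2\delta/L_0}$.

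### 5.2 A counterexample for FedMRUR

We use the sign and scaling from the proofs of [1], since its printed pseudocode reverses the update's sign. With $m^0=0$ and stochastic gradients $g_i^{t,k}$ at the perturbed local iterates, FedMRUR sets

$$
u_i=(1-\alpha)m^t+\frac\alpha K\sum_{k<K}g_i^{t,k},\qquad
m^{t+1}=\frac{\sum_i\|u_i\|}{S}\,\frac{\sum_iu_i}{\|\sum_iu_i\|},\qquad w^{t+1}=w^t-\eta_gm^{t+1}.
$$

**Proposition 3.** *Let $S=N$ be even. There is an instance satisfying the assumptions of [1] on which, for all $\alpha\in(0,1/2]$, all positive step sizes and all perturbation radii,*
$$\mathbb P\big(\|\nabla f(w^t)\|^2\ge1/2\text{ for every }t\big)\ge2^{-NK}.$$

*Proof.* Take $f(w)=\sqrt{1+w^2}$, $w^0=1$ and zero regularizer. Give half of the clients $f(w)+6w$ and the others $f(w)-6w$. Let the gradient noise be an independent uniform sign.

Wherever the gradients are evaluated, $u_i=(1-\alpha)m^t+\alpha(\pm6+a_i)$ with $|a_i|<2$. Two clients from opposite halves satisfy $|u_i|+|u_j|>8\alpha$. Thus $|m^{t+1}|>4\alpha$ whenever $\sum_iu_i\ne0$.

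With probability $2^{-NK}$, all the $g_i^{0,k}$ have noise $-1$, and then $m^1<-4\alpha$. If $m^t<-4\alpha$, the mean of the $u_i$ is less than $-4\alpha(1-\alpha)+2\alpha\le0$, so $m^{t+1}<-4\alpha$. Hence $w^t$ increases forever, and $f'(w^t)^2\ge1/2$. ∎

For fixed $N,K,\alpha$, the bound claimed in [1] tends to zero as $T\to\infty$, which contradicts Proposition 3.

## 6 Conclusion

Near-orthogonality accelerates nonconvex FL. The overlap $\omega$ determines the optimal round complexity, up to a start-up term and a factor $\log N$ on one lower-order term.

**Limitations.** Clients in Algorithm 1 keep state between rounds. We do not model sharpness-aware perturbations or a regularizer with a moving anchor. The gain in Remark 2 requires $\omega<1$, which is demanding for large $N$. We report no experiments.

## Appendix A: Proof for Convergence Analysis

### A.1 Preliminary lemmas

**Lemma 4.** *For all $i,x,y$, we have $\nabla f_i(x)-\nabla f_i(y)=A_iv$ for some $\|v\|\le\|x-y\|$. Moreover, $f$ is $\Lambda$-smooth and*
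$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\Lambda\|x-y\|^2.$$

*Proof.* The symmetric matrices $H$ with $\|Hv\|\le\|A_iv\|$ for all $v$ form a compact convex set. This set contains every Hessian of every mollification of $f_i$. Average these Hessians along $[y,x]$ and pass to a limit. This gives a matrix $H_i$ in the set with $\nabla f_i(x)-\nabla f_i(y)=H_i(x-y)$.

We can write $H_i=UA_i$ with $\|U\|\le1$. By symmetry $H_i=A_iU^\top$, which proves the first claim. Also $H_i^2\preceq A_i^2$, so operator monotonicity of the square root gives $-A_i\preceq H_i\preceq A_i$.

The norm of $\sum_iA_i$ equals that of the block matrix $(A_i^{1/2}A_j^{1/2})_{ij}$. Its diagonal part has norm at most $L$. For $i\ne j$, $\|A_i^{1/2}A_j^{1/2}\|^2$ is the spectral radius of $A_iA_j$, and so is at most $\mu_{ij}L^2$. The off-diagonal part therefore has norm at most $\omega L$.

Thus $\frac1N\sum_iA_i\preceq\Lambda\,\mathrm{Id}$. The remaining claims follow from $\pm H_i\preceq A_i$ and $A_i^2\preceq LA_i$. ∎

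**Lemma 5.** *The expected number of rounds until every client has computed $M$ stochastic gradients is $O(\frac NS(\lambda+M/K))$.*

*Proof.* It suffices to sample each client $a=\lceil M/K\rceil$ times. The case $S=N$ is immediate.

Otherwise put $q=S/N$. Client $i$'s waiting time $W_i$ is a sum of $a$ independent geometric variables. Each has moment generating function $q/(e^{-s}-1+q)$, which is at most $2$ at $s=q/2$. Jensen's inequality gives $\mathbb E\max_iW_i\le\frac2q\log(N2^a)$. ∎

### A.2 Client drift and descent in one sweep

Fix the starting point $x$. Extend all local trajectories to every $k\ge0$, independently of $\kappa$. Their law does not depend on the rounds in which the steps are executed, so we regard them as running simultaneously. Define

$$
u_i^k=-\frac\eta N\sum_{l<k}(g_i^l-c_i),\qquad \bar w^k=x-\eta kc+\sum_iu_i^k.
$$

Then $x^+=\bar w^\kappa$, and

$$
\bar w^{k+1}=\bar w^k-\frac\eta N\sum_ig_i^k,\qquad \bar w^k-w_i^k=\sum_{j\ne i}u_j^k.\tag{3}
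$$

Put
$$G^k=\frac1N\sum_i\nabla f_i(w_i^k),\quad e^k=\nabla f(\bar w^k)-G^k,\quad a=\|\nabla f(x)\|,\quad \theta=\eta M,\quad \nu=\frac{\sigma}{\sqrt{NM}}.$$

Fix a finite $k_0$. For a random sequence $X$, let

$$\|X\|_*^2=\sum_{k=0}^{k_0}\mathbb P(\kappa=k)\,\mathbb E\|X^k\|^2 .$$

The truncation makes all the norms below finite. Delaying a sequence by $l$ steps multiplies this norm by at most $(1-1/M)^{l/2}$. Summing over $l\ge1$ gives

$$
\Big\|\Big(\sum_{l<k}X^l\Big)_k\Big\|_*\le2M\|X\|_*.\tag{4}
$$

We also use $\mathbb E\kappa\le M$ and $\mathbb E\kappa^2\le2M^2$.

**Lemma 6 (client drift).** *If $\tau\theta\le1/10$, then $\|e\|_*\le\frac1{20}\|G\|_*+\frac a{10}+3\tau\theta\nu$.*

*Proof.* Let $R=\max_j\|w_j-x\|_*$. Write $u_j^k=p_j^k+z_j^k$, where

$$
p_j^k=-\frac\eta N\sum_{l<k}\big(\nabla f_j(w_j^l)-\nabla f_j(x)\big),\qquad
z_j^k=-\frac\eta N\Big(\sum_{l<k}\xi_j^l-k\big(c_j-\nabla f_j(x)\big)\Big),
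$$

and $\xi_j^l$ is the noise in $g_j^l$. By Lemma 4, $p_j^k$ is $A_j$ times a vector of norm at most $\rho_j^k=\frac\eta N\sum_{l<k}\|w_j^l-x\|$. Using also (4), we obtain for $i\ne j$

$$
\|A_ip_j^k\|\le\mu_{ij}L^2\rho_j^k,\qquad
|\langle p_i^k,p_j^k\rangle|\le\mu_{ij}L^2\rho_i^k\rho_j^k,\qquad
\|\rho_j\|_*\le\frac{2\theta R}{N}.\tag{5}
$$

The noises of the poll, followed by those of the local steps, are martingale differences. Hence

$$
\mathbb E\Big\|A_i\sum_{j\ne i}z_j^k\Big\|^2\le\frac{\eta^2L^2\sigma^2}{N^2}\Big(k+\frac{k^2}M\Big)\sum_{j\ne i}\mu_{ij}.
$$

Averaging over $k$ and applying Cauchy–Schwarz in $i$ gives $\frac1N\sum_i\|A_i\sum_{j\ne i}z_j\|_*\le\sqrt3\tau\theta\nu$. The same variance calculation gives $\|z_j\|_*\le\sqrt3\theta\nu$.

Assumption 1 and (3) yield $\|e^k\|\le\frac1N\sum_i\|A_i\sum_{j\ne i}u_j^k\|$. Therefore, by (5),

$$
\|e\|_*\le2\tau^2\theta R+\sqrt3\tau\theta\nu.\tag{6}
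$$

It remains to bound $R$. Expanding the square of $\sum_jp_j$ and using (5),

$$
\sum_j\|p_j\|_*^2\le\Big\|\sum_jp_j\Big\|_*^2+(2\tau\theta R)^2 .
$$

Since $\sum_jp_j^k=-\eta\sum_{l<k}(G^l-\nabla f(x))$, inequality (4) now gives
$$\|p_j\|_*\le2\theta(\|G\|_*+a)+2\tau\theta R.$$

Also $w_j^k-x=-\eta kc+p_j^k+z_j^k$, and $\|(\eta kc)_k\|_*\le\sqrt2\theta(a+\nu)$. Consequently

$$R\le2\tau\theta R+2\theta(\|G\|_*+2a+2\nu).$$

Thus $R\le\frac52\theta(\|G\|_*+2a+2\nu)$. Substituting this into (6) proves the lemma. ∎

**Lemma 7 (descent).** *Suppose $\tau\eta M\le1/10$ and $\eta\Lambda\le1/2$. With $s=\eta(M-1)/2$ and $\beta=\Lambda\eta\sigma^2/N$,*

$$
\mathbb Ef(x^+)+s\,\mathbb E\|\nabla f(x^+)\|^2\le f(x)+\frac s{30}\|\nabla f(x)\|^2+4s\beta .
$$

*Proof.* By (3), $\Lambda$-smoothness and the polarization identity,

$$
\mathbb E[f(\bar w^{k+1})-f(\bar w^k)]\le\frac\eta2\,\mathbb E\Big[-\|\nabla f(\bar w^k)\|^2-\frac12\|G^k\|^2+\|e^k\|^2+\beta\Big].
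$$

Multiply by $\mathbb P(\kappa>k)=(M-1)\mathbb P(\kappa=k)$ and sum over $k\le k_0$. The left side becomes $\mathbb Ef(\bar w^{\kappa\wedge(k_0+1)})-f(x)$.

We have $\tau^2\theta^2\nu^2=\tau^2\theta\eta\sigma^2/N\le\beta/10$. Lemma 6 therefore gives
$$\|e\|_*^2\le\tfrac3{400}\|G\|_*^2+\tfrac3{100}a^2+3\beta.$$
It follows that

$$
\mathbb Ef(\bar w^{\kappa\wedge(k_0+1)})+s\|\nabla f(\bar w)\|_*^2\le f(x)+\frac{sa^2}{30}+4s\beta .
$$

Let $k_0\to\infty$. Since $f$ is bounded below, Fatou's lemma and monotone convergence finish the proof. ∎

### A.3 Proof of Theorem 1

**The case $\omega\le1$.** Since $\epsilon^2\le\Lambda\Delta$, we have $\theta_*\ge1/(10\Lambda)$ and hence $M_r\ge2$. Lemma 7 applies to every sweep. Moreover,
$$\beta\le\epsilon^2/20,\qquad s_{r+1}\le3s_r,\qquad s_0\le1/(2\Lambda).$$

Put $a_r=\mathbb E\|\nabla f(x^r)\|^2$, so that $a_0\le2\Lambda\Delta$. Summing Lemma 7 gives

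$$
\frac9{10}\sum_rs_ra_{r+1}\le\frac{31}{30}\Delta+\frac{\epsilon^2}5\sum_rs_r .
$$

As $\sum_rs_r\ge2\Delta/\epsilon^2$, the output has the required accuracy.

We now count rounds. The sequence $M_r$ reaches $\lfloor\theta_*/\eta\rfloor$ once $2^r\ge\Lambda\theta_*$. This takes $O(\log\frac{2L\Delta}{N\epsilon^2})$ sweeps. From then on $s_r\ge\theta_*/6$, so there are $O(1+\tau\Delta/\epsilon^2)$ further sweeps. In addition,
$$\sum_rM_r\le\frac4\eta\sum_rs_r\le\frac{10\Lambda B\Delta}{\epsilon^2}.$$

By Lemma 5 and $\mathbb E\kappa\le M_r$, sweep $r$ takes $O(\frac NS(\lambda+M_r/K))$ rounds in expectation. The total is

$$
O\Big(\frac{\lambda N}S\Big[\log\frac{2L\Delta}{N\epsilon^2}+\frac{\tau\Delta}{\epsilon^2}\Big]+\frac{N\Lambda\Delta}{SK\epsilon^2}\Big[1+\frac{\sigma^2}{N\epsilon^2}\Big]\Big),
$$

which is within (2).

**The case $\omega>1$.** Let $e^t=v^t-\nabla f(w^t)$. Unrolling the recursion writes $e^t$ as one poll error plus at most one difference error for each $j$ with $2^j<P$. Each error has mean zero given the past, so their variances add.

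The poll contributes at most $\epsilon^2/400$. At level $j$ the two points are within distance $2^jh$. By Lemma 4, that level contributes at most

$$
\frac{L\Lambda4^jh^2+2\sigma^2/K}{Sb_j}\le\frac{\epsilon^2}{2400}\Big(\frac{2^{j/2}}{\sqrt P}+2^{-j/2}\Big).
$$

The expressions in parentheses sum to less than $6$. Hence $\bar e^2:=\frac1I\sum_t\|e^t\|^2$ satisfies $\mathbb E\bar e^2\le\epsilon^2/200$.

Smoothness gives $f(w^{t+1})\le f(w^t)-h\|v^t\|+h\|e^t\|+\Lambda h^2/2$. Summing,

$$\frac1I\sum_t\|v^t\|\le\frac\Delta{Ih}+\frac{\Lambda h}2+\bar e\le\frac38\epsilon+\bar e .$$

The selected index $\hat t$ therefore satisfies $\|v^{\hat t}\|\le\frac34\epsilon+2\bar e$. It also satisfies $\mathbb E\|e^{\hat t}\|^2\le2\mathbb E\bar e^2$. Thus

$$\big(\mathbb E\|\nabla f(w^{\hat t})\|^2\big)^{1/2}\le\frac34\epsilon+\frac{2+\sqrt2}{\sqrt{200}}\epsilon\le\epsilon .$$

Level $j$ is used at most $I2^{-j}$ times, and there are at most $1+I/P$ polls. By Lemma 5, the expected number of rounds is

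$$
O\Big(\frac{\lambda N}S+I\Big[1+\frac{\sigma^2}{SK\epsilon^2}+\frac{NP}{S(1+\omega)}+\frac{\lambda N}{SP}\Big]\Big).
$$

Substituting $I=O(\omega L\Delta/(N\epsilon^2))$ and $P=\Theta(\sqrt{\omega\lambda})$ gives (2).

**Unknown $\omega$.** Let $\mathcal T(\omega)$ denote the bound (2), including its constant. It is continuous and increasing in $\omega$. At stage $k=0,1,\dots$, do the following.

1. Take the largest $\omega_k\in[0,N]$ with $\mathcal T(\omega_k)\le2^k\mathcal T(0)$.
2. Run the method from $w^0$ with $\omega_k$, aborting if it exceeds $8\cdot2^k\mathcal T(0)$ rounds.
3. If it finishes, poll its output with $M=\lceil1+2^{k+3}\sigma^2/(N\epsilon^2)\rceil$. Accept the output if $\|c\|\le3\epsilon$.

The mean squared errors of these polls sum to at most $\epsilon^2/4$. The accepted point therefore has root mean square gradient norm at most $3.5\epsilon$.

Because $\epsilon^2\le L\Delta/N$, stage $k$ costs $O(2^k\mathcal T(0))$ rounds in expectation. Once $2^k\mathcal T(0)\ge\mathcal T(\omega)$, we have $\omega_k\ge\omega$. Markov's inequality then bounds the probabilities of aborting and of rejecting by $1/8$ each.

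From that stage on, costs double while the probability of continuing falls by a factor of four. The expected total is $O(\mathcal T(\omega))$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## Appendix B: Proof of the Lower Bound

### B.1 The chain

Let $x=(x_1,\dots,x_m)\in(\mathbb R^D)^m$ and $\chi(x_k)=x_k/\sqrt{1+\|x_k\|^2}$. For each $k$, independently draw a uniformly random orthonormal frame $q_{k,1},\dots,q_{k,n}$ in $\mathbb R^D$. Put

$$v_k=n^{-1/2}\sum_aq_{k,a},\qquad y_k=\langle v_k,\chi(x_k)\rangle,\qquad y_0=1.$$

Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[7/8,\infty)$. Let $b_*=1+2\sup\Psi'$ and $\gamma=1/(144b_*)$. Define

$$
F_a(x)=\frac\gamma2\|x\|^2-\sum_{k=1}^m\Psi(y_{k-1})\big(1+\sqrt n\langle q_{k,a},\chi(x_k)\rangle\big).
$$

Their mean is
$$F=\frac\gamma2\|x\|^2+\sum_k\Gamma_k,\qquad \Gamma_k=-\Psi(y_{k-1})(1+y_k).$$
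We call the $k$th summand of $F_a$ or $F$ *link $k$*. All instances start at $w^0=0$.

**Lemma 8.** *There are absolute constants $C_1,c_1>0$ such that:*

1. *Each $F_a$ is $C_1\sqrt n$-smooth, $\|\nabla\Gamma_k\|\le C_1$, and $F(0)-\inf F\le2m$.*
2. *If $y_m\le3/4$, then $\|\nabla F(x)\|\ge c_1$.*

*Proof.* For a unit vector $q$, the function $\langle q,\chi(\cdot)\rangle$ and its first two derivatives are bounded by absolute constants. Links of the same parity act on disjoint blocks, and $-2\le\Gamma_k\le0$. This proves (1).

For (2), take the first $k$ with $y_k<7/8$. Write $y=y_k$, $\chi=\chi(x_k)$ and $s=\sqrt{1+\|x_k\|^2}$. For some $b\in[1,b_*]$,

$$g:=\nabla_{x_k}F=\gamma s\chi-\frac bs(v_k-y\chi).$$

Consequently

$$\langle\chi,g\rangle=\gamma\Big(s-\frac1s\Big)-\frac{by}{s^3},\qquad \langle v_k,g\rangle=\gamma sy-\frac{b(1-y^2)}s .$$

There are three cases.

- If $\gamma s^2\ge1/8$, then $\langle\chi,g\rangle\ge\gamma s(1-8\gamma-64b_*\gamma)\ge\gamma/2$.
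- If $\gamma s^2<1/8$ and $|y|\le7/8$, then $\langle v_k,g\rangle\le-7/(64s)\le-\frac7{64}\sqrt{8\gamma}$.
- If $y<-7/8$, then $\langle v_k,g\rangle\le-7\gamma/8$. ∎

We use two further facts.

**Scaling.** Given $\ell,\epsilon'>0$, take $\delta=\epsilon'/(c_1\ell)$ and $m=\lfloor\Delta/(2\ell\delta^2)\rfloor$. The function $\ell\delta^2F(\cdot/\delta)$ has initial gap at most $\Delta$. Its gradient has norm at least $\epsilon'$ whenever the rescaled point has $y_m\le3/4$. In every application below, the hypothesis on $\epsilon$ ensures $m\ge1$, so $m=\Theta(\ell\Delta/\epsilon'^2)$.

**Hidden columns.** Suppose a point depends on frame $j$ only through a fixed set of at most $n/2$ columns. These columns contribute at most $1/\sqrt2$ to $y_j$. The rest of $v_j$ is conditionally uniform on a sphere of radius at most one, in a subspace of dimension at least $D-n$. Chebyshev's inequality gives

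$$\mathbb P(y_j>3/4)\le\frac{625}{D-n}.\tag{7}$$

For a fixed horizon $T$, we choose $D$ so large that (7), summed over all frames, all queries and the output, is at most $1/20$.

### B.2 Proof of Theorem 2

For each term, we construct a random instance and a horizon $T$ of the required order. We show that every $T$-round algorithm outputs a point with $\|\nabla f\|\ge3\epsilon$ with probability at least $1/2$.

This suffices. An algorithm with expected duration at most $T/4$ stops by round $T$ with probability at least $3/4$. It would then have $\mathbb E\|\nabla f\|^2\ge9\epsilon^2/4$.

**Terms caused by communication.** Assume $\omega>0$. Choose $n\ge2$, an integer $b\ge1$ with $nb\le N$, and $L'\le L$. For each type $a\in[n]$, give $b$ clients the loss $\frac{L'}{C_1\sqrt n}\delta^2F_a(\cdot/\delta)$. Give the other clients zero loss, and use exact gradients.

Taking $A_i=L'\,\mathrm{Id}$ for the active clients and $A_i=0$ otherwise, the overlap is at most $nbL'/L$. Apply the scaling with $\ell=b\sqrt nL'/(C_1N)$ and $\epsilon'=3\epsilon$.

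Keep a counter $k=1$ and a set $\mathcal D=\emptyset$. In each round, add the types in the cohort to $\mathcal D$. If now $|\mathcal D|>n/2$, call the round an *advance*. At the end of an advance, increase $k$ by two and empty $\mathcal D$. This process depends only on the cohorts, on which we condition.

Consider a modified run that omits all links after $k$ in ordinary rounds, and all links after $k+1$ in advances. By induction on the rounds, its queries depend on the frames only as follows.

- A query in an ordinary round, or the output, depends on the frames before $k$ and on $q_{k,a}$ for $a\in\mathcal D$.
- A query by type $a$ in an advance depends on the frames up to $k$ and on $q_{k+1,a}$.

Let $k'$ be the cutoff for a query, equal to $k$ or $k+1$, and let $k'=k$ for the output. By (7), with probability at least $19/20$, all these points satisfy $y_j\le3/4$ for every $j\ge k'$. The omitted links then have zero gradient, so the modified and true runs coincide. If the final counter is at most $m$, the output has $y_m\le3/4$.

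Each advance uses more than $n/2$ participations of active clients. The expected number of advances is therefore at most $T(1\wedge2bS/N)$. By Markov's inequality, the final counter exceeds $m$ with probability at most $1/5$ whenever $T\le\frac m{10}\max\{1,N/(2bS)\}$. This gives the lower bound

$$\Omega\Big(\frac{\sqrt nL'\Delta}{\epsilon^2}\max\Big\{\frac bN,\frac1S\Big\}\Big).$$

The following choices have overlap at most $\omega$ and give the last two terms of the theorem.

| Range | $(n,b,L')$ | Bound divided by $L\Delta/\epsilon^2$ |
|---|---|---|
| $0<\omega\le N$ | $(2,\lfloor N/2\rfloor,\omega L/N)$ | $\Omega(\omega/N)$ |
| $0<\omega\le2$ | $(2,1,\omega L/2)$ | $\Omega(\omega/S)$ |
| $2\le\omega\le N$ | $(\lfloor\omega\rfloor,1,L)$ | $\Omega(\sqrt\omega/S)$ |

**Terms caused by computation.** Take $n=1$. Let $k(x)=1+\max\{j\ge0:y_j>3/4\}$ and $\Gamma_{m+1}=0$. With a fresh $z\sim\mathrm{Bernoulli}(p)$, answer a query by

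$$\gamma x+\sum_{j<k(x)}\nabla\Gamma_j(x)+\frac zp\nabla\Gamma_{k(x)}(x).\tag{8}$$

Links after $k(x)$ have zero gradient. Thus (8) is unbiased for $\nabla F$ and has variance at most $C_1^2(1/p-1)$. Scale with $\ell=L'/C_1$ and $1/p=1+(c_1\sigma/(C_1\epsilon'))^2$. The result is an $L'$-smooth loss with gradient variance at most $\sigma^2$.

Pad each participation to exactly $2K$ queries, and order the queries of each round client by client. Condition on the cohorts and the bits $z$. Let $k$ be one plus the number of earlier queries to this chain with $z=1$.

In a modified run, compute $k(x)$ using only indices $j<k$. Then (8) involves no vector after $v_k$, and involves $v_k$ only if $z=1$. Every query, and the output, therefore depends on this chain only through the $v_j$ with $j<k$. By (7), with probability at least $19/20$ all these points have $y_j\le3/4$ for $j\ge k$. On this event the two runs coincide.

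Let $Q$ be the expected number of queries to the chain. The final counter exceeds $m$ with probability at most $pQ/m$. Hence the chain's gradient at the output has norm at least $\epsilon'$ with probability at least $3/4$, provided

$$Q\le\frac m{5p}=\Theta\Big(\frac{L'\Delta}{\epsilon'^2}\Big(1+\frac{\sigma^2}{\epsilon'^2}\Big)\Big).\tag{9}$$

We apply (9) twice.

*A shared chain.* If $\omega>0$, give all clients the same chain with $L'=\omega L/N$ and $\epsilon'=3\epsilon$. Assumptions 1–3 hold with $A_i=L'\,\mathrm{Id}$ and $\mu_{ij}=\omega^2/N^2$. Since $Q=2SKT$, we obtain the lower bound

$$\Omega\Big(\frac\omega N\cdot\frac{L\Delta\sigma^2}{SK\epsilon^4}\Big).$$

*Private chains.* Give the clients independent chains on mutually orthogonal subspaces, with $L'=L$ and $\epsilon'^2=18N\epsilon^2$. Let $A_i$ be $L$ times the projection onto client $i$'s subspace. The overlap is zero, and the gap of $f$ is at most $\Delta$.

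Each chain has $Q=2SKT/N$. Under (9), Markov's inequality shows that, with probability at least $1/2$, at least half of the clients have $\|\nabla f_i\|\ge\epsilon'$ at the output. On this event,
$$\|\nabla f\|^2=N^{-2}\sum_i\|\nabla f_i\|^2\ge9\epsilon^2.$$
This gives the lower bound

$$\Omega\Big(\frac{L\Delta}{SK\epsilon^2}\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)\Big).$$

The maximum of the bounds above is at least a constant times their sum, which proves Theorem 2. ∎
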